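# First-order phase transition and network formation in the Candy model with a small connection radius

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the Candy model of interacting line segments when the connection radius is small, unconnected endpoints are strongly penalised, and the penalties for crossing and misalignment are weak. For an open set of such interaction parameters we prove a first-order phase transition in the activity. On large tori, a whole interval of densities is exponentially unlikely at every activity. At the critical activity there are two stationary Gibbs measures. One is dilute, and in the other infinite connected networks have positive intensity. Along a sequence of activities tending to the critical one, Metropolis–Hastings samplers based on births, deaths and changes need a time exponential in the side of the torus.

*Mathematics Subject Classification:* 60G55, 82B26, 60K35, 62M40.

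*Keywords and Phrases:* Candy model, first-order phase transition, marked point process, percolation, slow mixing.

## 1. SET-UP AND NOTATION

The Candy model was proposed in [17] as a prior for road networks, and was later used to detect cosmic filaments [18]. Van Lieshout and Stoica [13] proved that it is locally stable and Markov, built a geometrically ergodic sampler, and fitted the model by maximum likelihood. Exact samplers followed in [14]. These results concern a fixed window. They do not say whether the local rewards for connection produce a network on a large scale, or how the pattern changes as the activity grows. We address both questions for one range of parameters.

A segment has a midpoint in a window $W$, a length in $[l_{\min},l_{\max}]$, where $0<l_{\min}<l_{\max}$, and an orientation in $[0,\pi)$. Fix $r_c<l_{\min}$ and join two endpoints when their distance is at most $r_c$. The resulting clusters of endpoints are called *nodes*, and an endpoint that forms a node by itself is *isolated*. Segments with endpoints in a common node are linked, and the connected components so obtained are called *networks*.

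With respect to the unit rate Poisson process with uniform marks, the Candy model has a density proportional to

$$
\beta^{n(\mathbf s)}\prod_{i=1}^{n(\mathbf s)}\exp\Big[\frac{l_i-l_{\max}}{l_{\max}}\Big]\;\gamma_1^{n_f(\mathbf s)}\gamma_2^{n_s(\mathbf s)}\gamma_3^{n_r(\mathbf s)}\gamma_4^{n_o(\mathbf s)},\qquad \beta>0,\ \gamma_i\in(0,1). \tag{1.1}
$$

Here $n$ counts all segments, and $n_f$ and $n_s$ count those with two and with one isolated endpoint. The other two statistics count pairs.

- For $n_r$, the midpoints are within half the larger length, and the angle differs from $\pi/2$ by more than $\delta_{\min}\in(0,\pi/2)$.
- For $n_o$, the midpoints are further apart than this, the acute angle exceeds $\tau_{\max}$, and one segment has exactly one endpoint in the influence zone of the other. The zone of a segment of length $l$ consists of the discs of radius $l/4$ about its endpoints.

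We normalise the partition function $Z$ so that the empty pattern contributes 1. By [13, lemma 3], adding a segment multiplies (1.1) by at most $\beta(\gamma_1\gamma_2)^{-12}$. The model is therefore stochastically dominated by a Poisson process of that rate [8].

Choose the unit of length so that $l_{\max}=1/4$. The four endpoints of a pair counted by $n_r$ or $n_o$ are then within $9/16$ of each other. Unless stated otherwise, $W$ is the torus $T$ of integer side $L$. Put

$$
N=\frac1{\pi r_c^2},\qquad \rho(\mathbf s)=\frac{2n(\mathbf s)}{NL^2},
$$

so that $\rho$ is the mean number of endpoints in a disc of radius $r_c$.

Our results hold when $\gamma_2$ is small, $\gamma_1$ is close to $\gamma_2^2$, $N$ is large, and $1-\gamma_3$ and $1-\gamma_4$ are close to a small multiple of $1/N$ (definition 1). We show that $\rho$ then avoids an interval whatever the value of $\beta$ (theorem 1). When the two sides of this interval are equally likely, the patterns on the upper side contain a giant network (theorem 2). In infinite volume the intensity jumps and the Gibbs measure is not unique (theorem 3).

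To our knowledge no phase transition has been proved for the Candy model before. That junctions can make a system of self-assembling chains condense is a mean field prediction of Drye and Cates [7] and of Zilman and Safran [20]. Rigorous continuum transitions have been obtained from a symmetry between species [16], from Pirogov–Sinai theory for Kac potentials [11] and for saturated interactions [6], and from reflection positivity in a boxed model [9]. A specially constructed pair potential of infinite range is treated in [15]. None of these results covers (1.1), which is not saturated, is not known to be reflection positive, and has no attractive pair potential. We borrow the coarse graining of Lebowitz and Penrose [12] and the idea of forbidden intervals from [3, 10]. The surface corrections that are usually controlled by cluster expansions are handled here by reconnecting cut segments and applying Shearer's inequality [5].

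Section 2 fixes the parameter regime and studies its mean field limit. Section 3 contains the estimates for partition functions, and section 4 the three theorems. Consequences for simulation and estimation are drawn in section 5.

## 2. THE CANDY MODEL: PARAMETER REGIME AND MEAN FIELD LIMIT

### 2.1 Parameter regime

Fix $l_{\min}$, $\delta_{\min}$ and $\tau_{\max}$. For $\gamma\in(0,1)$, $a>0$ and $b\in\mathbb R^4$, let

$$
\gamma_1=\gamma^2\mathrm e^{-b_1},\quad \gamma_2=\gamma\,\mathrm e^{-b_2},\quad \gamma_3=\mathrm e^{-a(1+b_3)/N},\quad \gamma_4=\mathrm e^{-a(1+b_4)/N}.
$$

**Definition 1.** Fix $\gamma$ and any tolerances occurring in a statement. The statement holds *in the fine regime* if for every sufficiently small $a>0$ there are $b_0>0$ and $N_0$ such that it holds for $|b|<b_0$, $N\ge N_0$ and all sufficiently large $L$.

For each small $r_c$ this describes an open set of $(\gamma_1,\dots,\gamma_4)$, on which $\gamma_1<\gamma_2$ as recommended in [17].

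The constants $c,C>0$ may change from line to line. They depend only on $\gamma,l_{\min},\delta_{\min},\tau_{\max}$, unless a subscript shows more. An auxiliary mesh $\eta$ will be chosen after $a$ and before $b_0,N_0$. By $o(1)$ we mean a quantity that these last three choices make arbitrarily small, uniformly in $L$. In particular we assume $\eta,|b|,N^{-1/2}\le a$.

Write $I=2n_f+n_s$ for the number of isolated endpoints. Since they are $r_c$-separated, we have the following facts.

**(P)** A unit square contains at most $CN$ isolated points, and at most $C\sqrt N$ lie within $r_c$ of a line segment of unit length. Adding or deleting a point changes $I$, and also the number of nodes, by at most 6.

### 2.2 Mean field limit

In this subsection, rescale so that a disc of radius $r_c$ has area 1. Place $n$ independent uniform points in a square of area $M$, let $v$ be the number of nodes, and set $Q_M(n)=\mathbb E\gamma^I$.

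**Lemma 1.** *The limit $\psi(\rho)=\lim_{M\to\infty}M^{-1}\log Q_M(\lfloor\rho M\rfloor)$ exists locally uniformly, and is bounded, non-positive and Lipschitz. Moreover $M^{-1}\log Q_M(n)\le\psi(n/M)+o(1)$ as $M\to\infty$, uniformly in $n$.*

**Proof:** Call the functions under the limit $\psi_M$. By (P), $\log Q_M(n)$ is Lipschitz in $n$, uniformly in $M$. Pack $\lfloor\sqrt{M/M_0}\rfloor^2$ squares of area $M_0$ into the large square, and reduce $n$ to $\lfloor\rho M_0\rfloor$ times their number. Restrict to the event that each receives $\lfloor\rho M_0\rfloor$ points. As $I$ is subadditive, Stirling's formula gives
$$\liminf_M\psi_M(\rho)\ge\psi_{M_0}(\rho)-C_\rho M_0^{-1}\log M_0 .$$
Hence the limit exists, and it is locally uniform by equicontinuity. Jensen's inequality yields $\rho\,\mathrm e^{-\rho}\log\gamma\le\psi(\rho)\le0$. So $\psi$ vanishes at infinity, and the last claim follows from $Q_M\le1$. □

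The mean field free energy of the model will turn out to be

$$
g(\rho)=\psi(\rho)+\tfrac12\rho(1-\log\rho).
$$

**Lemma 2.** *There are absolute constants $\gamma_0,\rho_0,g_0,\alpha,C_0>0$ such that the following holds for $\gamma<\gamma_0$.*

*(i) There are $\lambda_*\in(0,1)$ and $0<\rho_-\le C_0\gamma^2<\rho_0\le\rho_+$ such that $G(\rho)=g(\rho)+\frac12\rho\log\lambda_*$ attains its maximum $p_*$ at $\rho_-$ and $\rho_+$, and nowhere between them. Moreover $g(\rho_+)\ge2g_0$.*

*(ii) If $g(n/M)\ge g_0$, then $n/M<3$ and $\mathbb E[\gamma^I;\,v\ge(\frac12-\alpha)n]\le\exp\{M(\psi(n/M)-\alpha+o(1))\}$.*

**Proof:** All constants in this proof are absolute. By counting spanning trees, the $j$-tuples that form one node have volume at most $Mj^{j-2}$. Decompose a configuration into nodes and drop the requirement that different nodes stay apart. For $\xi\ge1$ and $\phi\le1/4$ this gives

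$$
\sum_n\frac{(\phi M)^n}{n!}\,\mathbb E[\gamma^I\xi^v]\le\exp\{M\xi(\gamma\phi+\phi^2/2+C\phi^3)\}.
$$

Keep one term, with $\rho=n/M\le\xi/16$, and take $\phi=\sqrt{\rho/\xi}$. Then

$$
M^{-1}\log\mathbb E[\gamma^I\xi^{v-n/2}]\le\psi(\rho)-g(\rho)+\gamma\sqrt{\rho\xi}+C\rho^{3/2}\xi^{-1/2}+o(1). \tag{2.1}
$$

With $\xi=1$ we obtain

$$
g(\rho)\le\gamma\sqrt\rho+C\rho^{3/2},\qquad\rho\le1/16. \tag{2.2}
$$

For a lower bound, split $n=2j_2+3j_3$ points into $j_2=\lfloor M\phi^2/2\rfloor$ pairs and $j_3=\lfloor M\phi^3/6\rfloor$ triples. Place the first points of the groups more than $4r_c$ apart and more than $r_c$ from the boundary. Place every other point within $r_c$ of the first point of its group. Then $I=0$ and the groups are the nodes, so for large $M$

$$
Q_M(n)\ge\frac{n!}{M^n}\,\frac{\{M(1-C\phi^2)\}^{j_2+j_3}}{j_2!\,2^{j_2}\,j_3!\,6^{j_3}} .
$$

At $\rho=\phi^2+\phi^3/2$ it follows that
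$$g(\rho)\ge\tfrac12\{\rho\log(\rho/\phi^2)-\rho+\phi^2\}+\phi^3/6-C\phi^4\ge\phi^3/6-C\phi^4 .$$
Thus $g(\rho_1)\ge g_1\rho_1$ for some absolute $\rho_1,g_1>0$.

Since $g(0)=0$, the least concave majorant $\hat g$ is at least $g_1\rho$ on $[0,\rho_1]$. By (2.2), $g(\rho)<g_1\rho$ on $[C_0\gamma^2,\rho_0]$ for suitable $C_0$ and $\rho_0<\rho_1$. Let $(\rho_-,\rho_+)$ be the component of $\{g<\hat g\}$ that contains this interval. We have $0<\rho_-$ and $\rho_+<\infty$, because $g(\rho)/\rho$ tends to $+\infty$ at zero and to $-\infty$ at infinity. On this component $\hat g$ is affine, say $p_*-\frac12\rho\log\lambda_*$, with $p_*\ge g(0)=0$. This line is at most $C\gamma^2$ at $\rho_-$ by (2.2), and at least $g_1\rho_1$ at $\rho_1$. For small $\gamma$ its slope is therefore at least $g_1/2$. This proves (i) with $g_0=g_1\rho_0/4$.

As $\psi\le0$, positivity of $g(\rho)$ forces $\rho<3$. On the event in (ii), $\xi^{v-n/2}\ge\xi^{-\alpha n}$. So (ii) follows from (2.1) by taking first $\xi$ large, and then $\gamma_0$ and $\alpha$ small. □

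From now on $\gamma<\gamma_0$, $\Delta=\rho_+-\rho_-$ and $F=p_*-G\ge0$.

## 3. PARTITION FUNCTIONS OF REGIONS

### 3.1 Half-segments

Divide $T$ into unit *blocks* $x$, and each block into *cells* $z$ of side $\eta$. Distances between blocks are taken in the maximum norm, and $x^+$ is the $3\times3$ array centred at $x$. A *region* $S$ is a set of blocks, and $|S|$ is their number. Its boundary $\partial S$ consists of all blocks within distance $k$ of both $S$ and $S^c$. The constant $k\ge3$ is fixed in lemma 4.

In terms of its endpoints $\{y,y'\}$, a segment has weight $\beta\kappa(y-y')\,dy\,dy'$ before interactions, where

$$
\kappa(y)=\frac{\exp[(|y|-l_{\max})/l_{\max}]}{\pi(l_{\max}-l_{\min})|y|}\,1\{l_{\min}\le|y|\le l_{\max}\}.
$$

A *channel* is an ordered pair of cells $e=(z,z')$ on which the supremum $\kappa_e$ of $\kappa(y-y')$ is positive. Its reverse is $\bar e$. We write $e\in z$, $e\in x$ or $e\in S$ according to the location of its first cell. Define $q_e$ and the rescaled activity $\lambda$ by

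$$
\lambda Nq_e=\beta\kappa_e\eta^4,\qquad\sum_{e\in x}q_e=1 .
$$

Thus $\lambda$ is proportional to $\beta$, and $c\le\lambda N/\beta\le C$. A channel is *regular* if $\kappa>0$ throughout it, in which case $\kappa/\kappa_e\ge1-C\eta$ there. The irregular channels of a block have total $q$-mass at most $C\eta$.

To each channel attach a finite sequence of points in its first cell, of length $m_e$. Give it the finite measure

$$
\mu_e=\sum_{m\ge0}\Big(\frac{(\lambda Nq_e)^m}{m!}\Big)^{1/2}\mathrm{Unif}(z)^{\otimes m},
$$

and let $\mu_S=\bigotimes_{e\in S}\mu_e$. A configuration on $S$ is *admissible* if $m_e=m_{\bar e}$ whenever $e,\bar e\in S$. The $i$-th points of $e$ and $\bar e$ then form an *internal* segment. Points in channels that lead out of $S$ have no partner. For admissible configurations put

$$
H_S=\sum_{\text{segments}}\log\frac{\kappa_e}{\kappa(y-y')}+I\log\frac1\gamma+b_1n_f+b_2n_s+\frac aN\{(1+b_3)n_r+(1+b_4)n_o\},
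$$

and put $H_S=\infty$ otherwise. Isolation refers to all points in $S$, and $I$ counts all isolated ones. The sum and the other statistics involve internal segments only.

The square roots for $e$ and $\bar e$ multiply to a Poisson weight. Hence $Z(\lambda)=\int\mathrm e^{-H_T}d\mu_T$, and under the normalised measure $\mathbb P_\lambda$ the segments follow the Candy model.

**Lemma 3.** *If $T$ is partitioned into regions $S_i$, then*

$$
H_T\ge\sum_i\big(H_{S_i}-CaN|\partial S_i|\big). \tag{3.1}
$$

*If $\nu$ is a law on $T$ that is invariant under integer translations and has finite mean energy, then*

$$
\mathbb E_\nu H_S\le|S|L^{-2}\,\mathbb E_\nu H_T+CaN|\partial S|. \tag{3.2}
$$

**Proof:** Share every term of $H_T$ equally among the points it involves, and let $H_x$ be the total for block $x$. In passing from $\sum_{x\in S}H_x$ to $H_S$, some segment terms and pair terms are dropped, and these are non-negative. By (P), the remaining terms change by at most $C(\sqrt N+|b|N)|\partial S|$. So $H_S\le\sum_{x\in S}H_x+CaN|\partial S|$, which gives both claims. □

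### 3.2 The cost of deviations

Define the densities of channels, cells and blocks by

$$
t_e=\frac{m_e}{Nq_e},\qquad\rho_z=\eta^{-2}\sum_{e\in z}q_et_e,\qquad\rho_x=\sum_{e\in x}q_et_e .
$$

The *excess* of a block and of its surroundings are

$$
E_x=\sum_{z\subset x}\Big\{\eta^2F(\rho_z)+\frac12\sum_{e\in z}q_et_e\log\frac{t_e}{\rho_z}\Big\}\ge0,\qquad\hat E_x=\sum_{|x'-x|\le k}E_{x'} .
$$

Since $F(\rho)\ge\rho-C$, we have $\rho_x\le C+E_x$. Let $O_x=\sum_{e\in x^+}q_e|t_e-\rho_x|$.

**Lemma 4.** *For a suitable $k$ and every $\varepsilon>0$ there is $\varepsilon'\in(0,1)$, with $k$ and $\varepsilon'$ independent of $\eta$ and $N$, such that the following holds. If a configuration on $S$ is admissible, $x\in S\setminus\partial S$ and $\hat E_x<\varepsilon'$, then $O_x<\varepsilon$ and $\rho_x\notin(\rho_-+\varepsilon,\rho_+-\varepsilon)$.*

**Proof:** Pinsker's inequality in each cell, followed by Cauchy–Schwarz, gives

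$$
\sum_{z\subset x'}\sum_{e\in z}q_e|t_e-\rho_z|\le2\sqrt{\rho_{x'}E_{x'}}\le C\sqrt{\varepsilon'},\qquad|x'-x|\le k. \tag{3.3}
$$

For $e=(z,z')$ we have $t_e=t_{\bar e}$, so $|\rho_z-\rho_{z'}|\le|t_e-\rho_z|+|t_{\bar e}-\rho_{z'}|$. Regard $\rho_z$ as a step function $\rho(y)$. Then $\iint\kappa(y-y')|\rho(y)-\rho(y')|\,dy\,dy'\le C\sqrt{\varepsilon'}$, where $y$ runs over the blocks within distance $k-1$ of $x$.

Some convolution power $\kappa^{*j}$ is bounded below on the disc of radius 5. Take $k=j+3$. The triangle inequality along chains of $j$ steps yields $\int_{x^+}|\rho(y)-\rho_x|\,dy\le C\sqrt{\varepsilon'}$. Together with (3.3), this gives $O_x\le C\sqrt{\varepsilon'}$.

Suppose $\rho_x\in(\rho_-+\varepsilon,\rho_+-\varepsilon)$. For small $\varepsilon'$, half of the cells of $x$ then have density in $[\rho_-+\varepsilon/2,\rho_+-\varepsilon/2]$, where $F\ge c_\varepsilon$. This contradicts $E_x<\varepsilon'$ once $\varepsilon'$ is small enough. □

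Give $x$ the sign $\sigma_x=-$ if $\rho_x<(\rho_-+\rho_+)/2$, and $\sigma_x=+$ otherwise. As $|\rho_{x'}-\rho_x|\le O_x$ for $x'\subset x^+$, lemma 4 with $\varepsilon=\Delta/4$ shows that

$$
\hat E_x\ge c\quad\text{if a neighbour of }x\text{ has the opposite sign.} \tag{3.4}
$$

Call a cell *loose* if $g(\rho_z)\ge g_0$ and its $n$ points, taken by themselves, form at least $(\frac12-\alpha)n$ nodes. Let $w_x$ be the area of the loose cells in $x$. The *mismatch* of $x$ with phase $\sigma$ is

$$
u_x^\sigma=\sum_{e\in x}q_e|t_e-\rho_\sigma|+w_x,\qquad\text{and we put } u_x=u_x^{\sigma_x}.
$$

Clearly $u_x^\sigma\ge|\rho_x-\rho_\sigma|$ and $u_x^\sigma\le u_x+\Delta1\{\sigma_x\ne\sigma\}$. Consequently

$$
u_x^\sigma\le2u_x+\sigma(\rho_\sigma-\rho_x). \tag{3.5}
$$

Let $U(s,s')$ be the contribution of a pair to $n_r+n_o$. Let $U^-_{ee'}$ and $U^+_{ee'}$ be its infimum and supremum over segments in the channels $e$ and $e'$. The function $U$ is bounded, of finite range and almost everywhere continuous. Hence both sums $\frac18\sum_{e\in x}\sum_{e'}q_eq_{e'}U^\pm_{ee'}$ tend to the same $U_0>0$ as $\eta\to0$. The factor $\frac18$ accounts for the order of the pair and the two orientations.

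Put $h_0=U_0\Delta/2$. Until the last step in the proof of theorem 1, we only consider activities of the form

$$
\tfrac12\log(\lambda/\lambda_*)=a\{U_0(\rho_-+\rho_+)+h\},\qquad|h|\le h_0. \tag{3.6}
$$

With $c_1=\frac14(2k+1)^{-2}$, define the approximate pressure and the *cost* of a region by

$$
\Pi(h)=p_*+aU_0\rho_-\rho_++a\max(h\rho_-,h\rho_+),\qquad\mathcal C(S)=\sum_{x\in S\setminus\partial S}(c_1\hat E_x+ah_0u_x).
$$

**Proposition 1.** *Let $\varepsilon>0$. In the fine regime, for $|h|\le h_0$ and every region $S$,*

$$
\int\mathrm e^{N\mathcal C(S)-H_S}d\mu_S\le\mathrm e^{N(\Pi(h)+a\varepsilon)|S|+CaN|\partial S|},\qquad Z(\lambda)\ge\mathrm e^{N(\Pi(h)-a\varepsilon)L^2}.
$$

**Proof:** Fix admissible counts $(m_e)$. By $m!\ge(m/\mathrm e)^m$, their $\mu$-weight in a cell $z$ is at most

$$
\exp\Big\{\tfrac12N\eta^2\rho_z(1+\log\lambda-\log\rho_z)-\tfrac12N\sum_{e\in z}q_et_e\log(t_e/\rho_z)\Big\}. \tag{3.7}
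$$

Drop the first sum in $H_S$. By (P), counting isolated points cell by cell and omitting the terms in $b_1,b_2$ causes an error $o(1)N|S|$. Let $M=N\eta^2$. If $ah_0\le\alpha$, lemmas 1 and 2(ii) show that in each cell
$$\mathbb E\big[\gamma^I\exp(ah_0M1\{\text{loose}\})\big]\le\exp\{M(\psi(\rho_z)+o(1))\}.$$
So the given counts contribute to the integral at most

$$
\exp N\Big[\sum_{x\in S}\{p_*-E_x+A_x+o(1)\}+\sum_{x\in S\setminus\partial S}\{c_1\hat E_x+ah_0(u_x-w_x)\}\Big]. \tag{3.8}
$$

Here $A_x=a\{U_0(\rho_-+\rho_+)+h\}\rho_x-V_x$, and $NV_x$ is any lower bound, in terms of the counts, for the share of $x$ in the pair energy. Apply lemma 4 with a tolerance $\varepsilon_1$ that is a small multiple of $\varepsilon$. There are three cases.

*Case 1: $x\notin\partial S$ and $\hat E_x<\varepsilon'$.* Then $\rho_x\le C$ and $O_x<\varepsilon_1$. From $t_et_{e'}\ge\rho_x^2-\rho_x(|t_e-\rho_x|+|t_{e'}-\rho_x|)$ and the definition of $U_0$, we may take $V_x=a(U_0\rho_x^2-C\varepsilon_1-o(1))$. Self-pairs contribute only $O(1/N)$. By the location of $\rho_x$,
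$$(\rho_x-\rho_-)(\rho_x-\rho_+)\ge\Delta|\rho_x-\rho_{\sigma_x}|-C\varepsilon_1 .$$
Also $h\rho_x\le h\rho_{\sigma_x}+h_0|\rho_x-\rho_{\sigma_x}|$ and $u_x-w_x\le|\rho_x-\rho_{\sigma_x}|+\varepsilon_1$. Since $U_0\Delta=2h_0$, we get
$$A_x+ah_0(u_x-w_x)\le\Pi-p_*+Ca\varepsilon_1+o(1).$$

*Case 2: $x\notin\partial S$ and $\hat E_x\ge\varepsilon'$.* Take $V_x=0$. For small $a$,
$$A_x+ah_0(u_x-w_x)\le\Pi-p_*+Ca(1+E_x)\le\Pi-p_*+c_1\hat E_x .$$

*Case 3: $x\in\partial S$.* Take $V_x=0$. For small $a$, $A_x\le\Pi-p_*+Ca+E_x/4$.

Now $2c_1\sum\hat E_x\le\frac12\sum E_x$, so a factor $\exp(-N\sum E_x/4)$ is left over in (3.8). Because $E_x\ge\rho_x-C$, its sum over all counts is at most a polynomial in $N$ per block. This proves the upper bound.

For the lower bound, take the $\sigma$ that maximises $h\rho_\sigma$. Use only the counts

$$
m_e^\sigma=\lfloor\rho_\sigma Nq_e\rfloor\ \text{ for regular }e,\qquad m_e^\sigma=0\ \text{ otherwise.} \tag{3.9}
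$$

Then $E_x=o(1)$, and (3.7) is sharp up to a polynomial factor. The first sum in $H_T$ is at most $C\eta NL^2$, $I$ is at most its cellwise count, and the pair energy is at most $aNL^2(U_0\rho_\sigma^2+o(1))$. Lemma 1 now gives $\log Z\ge NL^2(\Pi-o(1))$. □

Taking $S=T$, we obtain $\mathbb E_\lambda\mathrm e^{N\mathcal C(T)}\le\mathrm e^{2a\varepsilon NL^2}$. By the inequalities of Jensen and Markov,

$$
\mathbb E_\lambda u_x\le2\varepsilon/h_0,\qquad\mathbb P_\lambda\big(\mathcal C(T)>3a\varepsilon L^2\big)\le\mathrm e^{-a\varepsilon NL^2}. \tag{3.10}
$$

### 3.3 Gluing

The error in proposition 1 is proportional to area, and on a large region it would swamp the cost of an interface. We now derive a bound whose error is proportional to the boundary, for regions of any shape. Let

$$
Y_\lambda^\sigma(S)=\int\exp\Big(-H_S-C_1N\sum_{x\in S\cap\partial S}u_x^\sigma\Big)d\mu_S .
$$

**Lemma 5.** *The constant $C_1$ can be chosen so that, in the fine regime, $Y_\lambda^\sigma(S)\,Y_\lambda^\sigma(S^c)\le Z(\lambda)\,\mathrm e^{CaN|\partial S|}$ for all $S$ and both $\sigma$.*

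**Proof:** Call $x$ *exposed* if $x^+$ meets both $S$ and $S^c$. Let $\mathcal E$ be the set of channels with at least one cell in an exposed block. It contains every channel between $S$ and $S^c$. With $m^\sigma_e$ as in (3.9), put

$$
d=\sum_{e\in\mathcal E}|m_e-m_e^\sigma|\le N\sum_{x\in\partial S}(u_x^\sigma+Ca).
$$

For $e\in\mathcal E$, let the map $\Phi$ keep only the first $m'_e=\min(m_e,m_{\bar e},m_e^\sigma)$ points. It deletes at most $2d$ points, and it turns admissible configurations on $S$ and $S^c$ into an admissible one on $T$. We claim that

$$
H_T\circ\Phi\le H_S+H_{S^c}+Cd+CaN|\partial S|. \tag{3.11}
$$

There are at most $CN|\partial S|$ new segments. They lie in regular channels, so each adds at most $C\eta$ to the first sum. By (P), $I$ grows by at most $12d$, and the terms in $b_1,b_2$ change by at most $C|b|N|\partial S|$. A new interacting pair has endpoints on both sides, so all four of its endpoints are in exposed blocks. After truncation there are at most $CN^2|\partial S|$ such pairs, each of energy at most $Ca/N$. This proves (3.11).

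Next we show that, for $f\ge0$,

$$
\int(f\circ\Phi)\,\mathrm e^{-Cd}\,d\mu_T\le\mathrm e^{CaN|\partial S|}\int f\,d\mu_T. \tag{3.12}
$$

Consider one pair $e,\bar e\in\mathcal E$, and let $d_e=|m_e-m_e^\sigma|+|m_{\bar e}-m_e^\sigma|$. Truncation maps the part of $\mu_e\otimes\mu_{\bar e}$ with lengths $(m_e,m_{\bar e})$ to the part with lengths $(m'_e,m'_e)$, multiplied by

$$
\prod_{m\in(m_e,\,m_{\bar e})}\ \prod_{j=m'_e+1}^{m}(\lambda Nq_e/j)^{1/2}.
$$

If $e$ is regular, then $\lambda Nq_e\le Cm_e^\sigma$. Moreover $\prod_{j=m'+1}^m(m/j)\le\mathrm e^{m-m'}$ for all $m'\le m$. So the factor is at most $C^{d_e}$. If $e$ is irregular, the factor is at most $\mathrm e^{\lambda Nq_e}$. After multiplying by $\mathrm e^{-Cd_e}$ and summing over the two lengths, we get at most $5$ and $5\mathrm e^{\lambda Nq_e}$ respectively. The number of channels per block does not depend on $N$, and the irregular ones have mass at most $C\eta$. This gives (3.12).

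Now combine (3.11) with (3.12) for $f=\mathrm e^{-H_T}$. □

**Proposition 2.** *Let $\mathcal A$ be an event of positive probability that is invariant under integer translations, and let $\nu=\mathbb P_\lambda(\cdot\mid\mathcal A)$. In the fine regime, for every region $S$,*

$$
Y_\lambda^\sigma(S)\le\mathbb P_\lambda(\mathcal A)^{-1}\,Z(\lambda)^{|S|/L^2}\exp\{CN(a+\mathbb E_\nu u_x^\sigma)|\partial S|\}.
$$

**Proof:** Let $\mathrm{Ent}(R)=-\mathbb E_\nu\log(d\nu_R/d\mu_R)$ be the entropy of the marginal on a region $R$. It is finite, because the number of points has all moments. The measure $\mu_T$ is a product over blocks, and the $L^2$ translates of $S^c$ cover each block $|S^c|$ times. Shearer's inequality therefore gives

$$
L^2\,\mathrm{Ent}(S^c)\ge|S^c|\,\mathrm{Ent}(T).
$$

To see this, order the blocks and expand the entropy of each translate by the chain rule. Conditioning each term on all earlier blocks can only lower it, and summing over translates gives the right-hand side.

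We have $\mathrm{Ent}(T)-\mathbb E_\nu H_T=\log\{Z\,\mathbb P_\lambda(\mathcal A)\}$. The Gibbs variational inequality with trial law $\nu_{S^c}$, together with (3.2), yields

$$
\log Y_\lambda^\sigma(S^c)\ge|S^c|L^{-2}\log\{Z\,\mathbb P_\lambda(\mathcal A)\}-CN(a+\mathbb E_\nu u_x^\sigma)|\partial S|.
$$

Insert this in lemma 5. □

## 4. PHASE TRANSITION AND NETWORKS

### 4.1 Contours

Let $\delta>0$ be small. We use proposition 1 with $\varepsilon=\delta^2$, assume $a\le\delta$, and set $D=\lceil1/(a\sqrt\delta)\rceil$. Divide $T$ by a grid into $\ell\times\ell$ rectangles with sides $D$ or $D+1$, called *squares*. Two squares are *adjacent* if they share a side or a corner, and $B^+$ is the $3\times3$ array centred at the square $B$.

**Definition 2.** A square $B$ is *good of type $\sigma$* if $\sum_{x\subset B^+}u_x^\sigma\le\delta D^2$. It is *bad* if this fails for both signs.

Since $u_x^-+u_x^+\ge\Delta$, the type is unique, and adjacent good squares have the same type.

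**Lemma 6.** *If $B$ is bad, then $\sum_{x\subset B^+}(c_1\hat E_x+ah_0u_x)\ge c\sqrt\delta D$.*

**Proof:** If $\sum u_x\ge\delta D^2/2$, this follows from $aD\ge\delta^{-1/2}$. Otherwise each sign is carried by at least $\delta D^2/(2\Delta)$ blocks of $B^+$. By the isoperimetric inequality for a rectangular grid, at least $c\sqrt\delta D$ blocks then have a neighbour of the opposite sign. Apply (3.4). □

A *labelling* for a set $\Gamma$ of squares assigns a sign to every square outside $\Gamma$, in such a way that adjacent squares agree. If $\Gamma\ne\emptyset$ there are at most $2^{8|\Gamma|}$ labellings.

**Lemma 7.** *For large $\ell$ there is a family $\mathcal G$ of sets of squares, with at most $(C/\delta)^n$ members of size $n$ and no non-empty member of size below $c\log\ell$, that has the following property. For every configuration and every set $\mathcal B$ containing its bad squares, there are $\Gamma\in\mathcal G$ with $\Gamma\subset\mathcal B$, a labelling, and a set $\mathcal S$ of squares outside $\mathcal B$, such that*

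*(i) the type of every square in $\mathcal S$ equals its label;*

*(ii) $\mathcal S$ contains all but $2\delta\ell^2$ of the squares outside $\Gamma$, including all those adjacent to $\Gamma$;*

*(iii) $\mathcal S$ is connected if $\Gamma=\emptyset$.*

**Proof:** Call the components of $\mathcal B$ contours. The *width* of a contour is the side of the smallest square array containing it, and is at most its size. Let $n_j$ be the total size of the contours of width at least $j$. Let $J$ be the least $j\ge1$ with $\max(n_j,1)\ge\delta2^{-j}\ell^2$, so that $J=O(\log\ell)$. Take for $\Gamma$ the union of the contours of width at least $J$.

Every other contour may be regarded as planar. Its *hull* consists of the contour and of the squares that cannot reach infinity by a side-to-side path avoiding it. The squares outside the hull and adjacent to it form a connected set [19]. They lie outside $\mathcal B$, so they have a common type.

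Distinct contours are not adjacent. Hence two hulls are either nested, or disjoint and non-adjacent. No hull meets $\Gamma$ or its neighbours, since it would then contain a wider contour. The hulls cover at most
$$\sum_{j<J}jn_j\le\delta\ell^2\sum_jj2^{-j}=2\delta\ell^2$$
squares. Let $\mathcal S$ consist of the squares outside $\Gamma$ and outside all hulls, labelled by their types. Label each maximal hull by the type of its outer boundary. This gives (i) and (ii). Property (iii) holds because any path can be diverted along these boundaries.

Suppose $n=|\Gamma|\ge1$. Then $J\le n$, the set $\Gamma$ has at most $n/J$ components, and $\ell^2\le n2^J/\delta$. Let $\mathcal G$ consist of $\emptyset$ and of all sets with these three properties for some $J$. They force $n2^n\ge\delta\ell^2$. For given $n$ and $J$, one square in each component can be chosen in at most
$$(\mathrm e\ell^2J/n)^{n/J}\le(\mathrm eJ2^J/\delta)^{n/J}\le(C/\delta)^n$$
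ways. The components can then be completed in at most $C^n$ ways. □

Fix a non-empty $\Gamma$ and a labelling. Let $A$ be the event that at least half of the squares in $\Gamma$ are bad, and that every square outside $\Gamma$ and adjacent to it is good, of the type given by its label. For an integer $j$ with $D+k<j\le2D-k$, let $R$ be the set of blocks within distance $j$ of $\Gamma$. Let $S_\sigma$ be the set of the remaining blocks that lie in squares labelled $\sigma$. Then

$$
\partial S_\sigma\subset\partial R,\qquad|\partial R|\le CD|\Gamma|,\qquad|R|\le CD^2|\Gamma|. \tag{4.1}
$$

Write $Y_\lambda^\sigma(S;A')$ for the integral defining $Y_\lambda^\sigma(S)$ restricted to an event $A'$.

**Lemma 8.** *For small $\delta$, in the fine regime, $A$ is covered by events $A_j$, one for each $j$, such that for all events $A'_\sigma$ depending only on $S_\sigma$,*

$$
\mathbb P_\lambda(A_j\cap A'_-\cap A'_+)\le\mathrm e^{-c\sqrt\delta DN|\Gamma|}\prod_{\sigma=\pm}Z(\lambda)^{-|S_\sigma|/L^2}\,Y_\lambda^\sigma(S_\sigma;A'_\sigma).
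$$

**Proof:** Each block outside $\Gamma$ and within distance $2D$ of it lies in $B^+$ for some neighbour $B$ of $\Gamma$ with the same label. On $A$, the total mismatch of these blocks with their labels is therefore at most $8\delta D^2|\Gamma|$. A block belongs to $\partial R$ for at most $2k$ values of $j$. Hence for some $j$

$$
\sum_\sigma\ \sum_{x\in S_\sigma\cap\partial S_\sigma}u_x^\sigma\le C\delta D|\Gamma|. \tag{4.2}
$$

Let $A_j$ be the part of $A$ on which (4.2) holds. On it, $\mathcal C(R)\ge c\sqrt\delta D|\Gamma|$ by lemma 6, because $B^+\subset R\setminus\partial R$ for $B\in\Gamma$.

Use (3.1) to factorise the integral of $\mathrm e^{-H_T}$ over $R$, $S_-$ and $S_+$. By (4.2), the factor for $S_\sigma$ is at most $\mathrm e^{C\delta DN|\Gamma|}Y_\lambda^\sigma(S_\sigma;A'_\sigma)$. By both parts of proposition 1, the factor for $R$ is at most

$$
Z(\lambda)^{|R|/L^2}\exp N\{2a\delta^2|R|+Ca|\partial R|-c\sqrt\delta D|\Gamma|\}.
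$$

By (4.1), every error term is at most $C\delta DN|\Gamma|$. For small $\delta$ this is negligible compared with $\sqrt\delta DN|\Gamma|$. □

### 4.2 Forbidden densities

Given $0<\varepsilon_0<\Delta/2$, call a pattern *dilute* if $\rho<\rho_-+\varepsilon_0$, *dense* if $\rho>\rho_+-\varepsilon_0$, and *intermediate* otherwise.

**Theorem 1.** *Let $\gamma<\gamma_0$ and $0<\varepsilon_0<\Delta/2$. In the fine regime, for every $\beta>0$, the Candy model on the torus of side $L$ satisfies*

$$
\mathbb P(\rho_-+\varepsilon_0\le\rho\le\rho_+-\varepsilon_0)\le\exp(-c_{\varepsilon_0}NL).
$$

**Proof:** We take $\delta$ small in terms of $\varepsilon_0$.

*Step 1: an intermediate pattern has long contours.* By (3.10) we may assume that $\mathcal C(T)\le3a\delta^2L^2$. Then $\sum_xu_x\le C\delta^2L^2$. Apply lemma 7 with $\mathcal B$ the set of bad squares. The event $A$ occurs, and hence so does some $A_j$. Lemma 6 bounds $|\Gamma|$, and with (4.1) gives $|R|\le C\delta L^2$. Using definition 2 on $\mathcal S$, and $u_x^\sigma\le u_x+\Delta$ elsewhere, we find

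$$
\sum_{x\in S_\sigma}|\rho_x-\rho_\sigma|\le\sum_{x\in S_\sigma}u_x^\sigma\le C\delta L^2. \tag{4.3}
$$

It follows that $\rho L^2=\rho_-|S_-|+\rho_+|S_+|+O(\delta L^2)$. For an intermediate pattern, both $|S_\sigma|$ are thus at least $c\varepsilon_0L^2$. Squares with different labels are not adjacent, so the isoperimetric inequality on the torus gives $|\Gamma|\ge c_{\varepsilon_0}\ell$. By (4.3), the following events also occur, with $\delta'=C\delta/\varepsilon_0$:

$$
A'_\sigma=\{\text{the average of }\rho_x\text{ over }S_\sigma\text{ is within }\delta'\text{ of }\rho_\sigma\}.
$$

*Step 2: two reference activities.* As a function of $h$, $\log Z$ is convex with derivative $aNL^2\,\mathbb E\rho$. By proposition 1, $\mathbb E\rho\le\rho_-+2\delta^2/h_0$ at $h=-h_0$, and $\mathbb E\rho\ge\rho_+-2\delta^2/h_0$ at $h=h_0$. So the range (3.6) contains activities $\lambda_-<\lambda_+$ with
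$$\mathbb E_{\lambda_-}\rho=\rho_-+\delta',\qquad\mathbb E_{\lambda_+}\rho=\rho_+-\delta' .$$
By (3.5) and (3.10), $\mathbb E_{\lambda_\sigma}u_x^\sigma\le2\delta'$.

*Step 3: activities in $[\lambda_-,\lambda_+]$.* Changing the activity from $\lambda_\sigma$ to $\lambda$ multiplies $\mu$ by $(\lambda/\lambda_\sigma)^{1/2}$ for each point. On $A'_-$ the density in $S_-$ is at most $\mathbb E_{\lambda_-}\rho$, and on $A'_+$ the density in $S_+$ is at least $\mathbb E_{\lambda_+}\rho$. For both signs, therefore,

$$
Y_\lambda^\sigma(S_\sigma;A'_\sigma)\le(\lambda/\lambda_\sigma)^{|S_\sigma|L^{-2}\,\mathbb E_{\lambda_\sigma}n}\;Y_{\lambda_\sigma}^\sigma(S_\sigma).
$$

Jensen's inequality gives $Z(\lambda_\sigma)(\lambda/\lambda_\sigma)^{\mathbb E_{\lambda_\sigma}n}\le Z(\lambda)$. Proposition 2 at $\lambda_\sigma$, with $\mathcal A$ the whole space, now yields

$$
Y_\lambda^\sigma(S_\sigma;A'_\sigma)\le Z(\lambda)^{|S_\sigma|/L^2}\,\mathrm e^{C\delta'DN|\Gamma|}.
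$$

Insert this in lemma 8, note that $\delta'/\sqrt\delta\to0$ as $\delta\to0$, and sum over $\Gamma$, the labelling and $j$. The probability of an intermediate pattern is at most

$$
\mathrm e^{-a\delta^2NL^2}+\sum_{n\ge c_{\varepsilon_0}\ell}D\,(C/\delta)^n\,\mathrm e^{-c\sqrt\delta DNn}\le\mathrm e^{-c_{\varepsilon_0}NL}.
$$

*Step 4: all other activities.* At $\lambda_-$ we have $\mathbb E|\rho-\rho_-|\le2\delta'$, so the pattern is dilute with probability at least $3/4$. The ratio $\mathbb P_\lambda(\text{intermediate})/\mathbb P_\lambda(\text{dilute})$ increases with $\lambda$. Hence the bound extends to $\lambda<\lambda_-$ at the price of a factor $4/3$. The case $\lambda>\lambda_+$ is symmetric. □

### 4.3 Networks

Let $\beta_L$ be the activity at which dilute and dense patterns are equally likely. By step 4 it corresponds to a value in $[\lambda_-,\lambda_+]$. By theorem 1, both probabilities are at least $1/3$.

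To find a giant network in dense patterns we use sprinkling, a device from random graph theory [1]. Declare each segment *spare* with probability $\delta$, independently. Let $X_B$ be the set of non-spare segments with both endpoints in $B$, and let $B^{++}$ be the $5\times5$ array centred at $B$. A set of $n\ge1$ segments is *rich* if its endpoints form at most $(1-\alpha/2)n$ nodes.

**Definition 3.** Given constants $C_2$ and $\zeta>0$, a square $B$ is *crowded* if at least one of the following holds:

(a) more than $C_2ND^2$ segments, or more than $C_2\delta ND^2$ spare ones, have an endpoint in $B^{++}$;

(b) some disc of radius $r_c$ centred in $B^{++}$ contains more than $\log N$ endpoints;

(c) $B$ contains a rich set of fewer than $\zeta N$ segments.

It is *unlinked* if it is not crowded and there are two networks of at least $\zeta N$ segments, each a network of some $X_{B'}$ with $B'\subset B^+$, that are not joined by a chain of spare segments in $B^+$. Crowded and unlinked squares are called *defective*.

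**Lemma 9.** *One can choose $C_2$, and $\zeta$ depending on $D$, so that any $m$ given squares are all defective with probability at most $p^m$, where $p\to0$ as $N\to\infty$, uniformly in $L$.*

**Proof:** Being crowded is an increasing local event, so we first bound its probability under the dominating Poisson process, whose rate is at most $CN$. For large $C_2$, (a) and (b) have vanishing probability by Poisson tail bounds. Counting spanning trees of nodes as in lemma 2, the expected number of sets of $n$ segments in $B$ with $v\le n$ nodes is at most

$$
\frac{(CN)^n}{n!}\,\frac{(2n)!}{v!}\,C^n\,|B|^v\,N^{v-2n}\le C_D^{\,n}\,(n/N)^{n-v}.
$$

If $C_D\zeta^{\alpha/2}\le1/2$, the sum of these bounds over $v\le(1-\alpha/2)n$ and $n\le\zeta N$ tends to zero. This deals with (c).

Next condition on everything except the spare segments in $B^+$. We show that the conditional probability of $B$ being unlinked tends to zero uniformly. Constants $c'$ may depend on $\delta$, $D$ and $\eta$.

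Let $\Lambda$ be a set of possible segments in a regular channel within $B^+$, and let $|\Lambda|$ be its Lebesgue measure. Condition further on all spare segments outside $\Lambda$, and suppose that the segments now fixed do not already imply (a). The probabilities $p_i$ of finding $i$ spare segments in $\Lambda$ satisfy $p_{i+1}/p_i\ge c'N|\Lambda|/(i+1)$ for $i\le N$, because each added segment changes the energy by a bounded amount. After decreasing $c'$, it follows that

$$
\Lambda\text{ contains at least }c'N|\Lambda|\text{ spare segments, except with probability }2\mathrm e^{-c'N|\Lambda|}. \tag{4.4}
$$

Unless (a) holds, only boundedly many pairs of networks have to be considered. For one such pair, each network has at least $c'N$ endpoints in some cell. Join these two cells by a non-empty path of distinct regular channels in $B^+$. Its length does not depend on $N$.

Follow this path. Suppose that $i$ endpoints in the current cell are known to be linked to the first network. Unless (b) holds, their $r_c$-discs cover an area of at least $i/(4N\log N)$ in that cell. Apply (4.4) to the segments of the next channel that start in this area. It produces $c'i/\log N$ linked endpoints in the next cell. In the last channel, require in addition that the far endpoint lie within $r_c$ of an endpoint of the second network. Throughout, $N|\Lambda|$ is at least $N$ divided by a fixed power of $\log N$. So the probability that $B$ is not crowded and some step fails tends to zero.

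Among $m$ defective squares there are at least $m/C$ of the same kind that are pairwise at least ten squares apart. For such squares the bounds multiply, by Poisson independence for the first kind and by successive conditioning for the second. A union bound over the at most $2^{m+1}$ choices finishes the proof. □

**Theorem 2.** *Let $\gamma<\gamma_0$ and let $\varepsilon_0$ be small enough. In the fine regime, consider the Candy model on the torus at activity $\beta_L$, conditioned to be dense. With probability tending to one as $L\to\infty$, a single network contains at least $\alpha\rho_0NL^2/5$ segments, and at most $NL^2/\log(1/\gamma)$ endpoints are isolated.*

**Proof:** This time we choose a small $\delta$ first, and require $\varepsilon_0\le\delta$. Theorem 1 for this $\varepsilon_0$ was proved with a smaller value of $\delta$, which only restricts $a$ further.

Let $\nu_-$ and $\nu_+$ be the laws at $\beta_L$ conditioned to be dilute and dense. By (3.5) and (3.10), $\mathbb E_{\nu_\sigma}u_x^\sigma\le C\delta$. Proposition 2 therefore gives, for every region $S$ and both signs,

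$$
Y^\sigma(S)\le3Z^{|S|/L^2}\mathrm e^{C\delta N|\partial S|}. \tag{4.5}
$$

Apply lemma 7 with $\mathcal B$ the set of squares that are bad or defective. If at least half of $\Gamma$ is bad, use lemma 8 with (4.5). Otherwise at least half is defective, and we use lemma 9. For large $N$,

$$
\mathbb P(\Gamma\ne\emptyset)\le\sum_{n\ge c\log\ell}(C/\delta)^n\big(9D\,\mathrm e^{-c\sqrt\delta DNn}+p^{n/2}\big)\longrightarrow0\qquad(L\to\infty).
$$

So we may assume that $\Gamma=\emptyset$ and, by (3.10), that $\mathcal C(T)\le3a\delta^2L^2$. Then $\mathcal S$ is a connected set of at least $(1-2\delta)\ell^2$ good, non-defective squares of a single type. By the estimate (4.3), this type is $+$ when the pattern is dense.

Take $B\in\mathcal S$. It contains $n_B=(1+O(\delta))\rho_+N|B|$ endpoints. Loose cells cover an area of at most $\delta D^2$ and have density below 3. A cell with $g(\rho_z)<g_0$ has $|\rho_z-\rho_+|\ge c$, so that $\rho_z\le C|\rho_z-\rho_+|$. These two kinds of cell thus hold only $O(\delta)n_B$ points. Hence the points in $B$ form at most $(\frac12-\alpha+O(\delta))n_B$ nodes.

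Passing to $X_B$ deletes $O(\delta)n_B$ points, namely those that are spare or whose partner lies outside $B$. By (P), $X_B$ has $n=(\frac12-O(\delta))n_B$ segments and $v\le(1-\alpha)n$ nodes.

The quantity $n-v$ is additive over the networks of $X_B$. Those that are not rich contribute at most $\alpha n/2$ in total, and a rich one contributes at most its size. So the rich networks contain at least $\alpha n/2$ segments. Each has at least $\zeta N$ segments, since $B$ is not crowded. No square of $\mathcal S$ is unlinked and $\mathcal S$ is connected, so all these rich networks belong to one network of the full pattern. Its size is at least $(1-O(\delta))\alpha\rho_+NL^2/4$.

For the last claim, note that $\lambda\le1$ for small $a$, that $Z\ge1$, and that the interaction factors in (1.1) are at most $(\gamma\mathrm e^{|b|})^I$. Hence $\mathbb P(I\ge i)\le\mathrm e^{NL^2/2}(\gamma\mathrm e^{|b|})^i$. This tends to zero for $i=NL^2/\log(1/\gamma)$. □

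### 4.4 Infinite volume

A *Gibbs measure* is a law on segment patterns in the plane that satisfies the Georgii–Nguyen–Zessin (GNZ) equation with the conditional intensity of (1.1).

**Theorem 3.** *Let $\gamma<\gamma_0$ and let $\varepsilon_0$ be small enough. In the fine regime, $\beta_L$ converges to some $\beta_c\in(0,\infty)$, and the following hold.*

*(i) The pressure $P(\beta)=\lim L^{-2}\log Z$ is the same for tori and for the windows $[0,L]^2$, and it is not differentiable at $\beta_c$:*
$$\beta_cP'(\beta_c-)\le\tfrac12N(\rho_-+\varepsilon_0),\qquad\beta_cP'(\beta_c+)\ge\tfrac12N(\rho_+-\varepsilon_0).$$

*(ii) At $\beta_c$ there are stationary Gibbs measures $\mathbb P^-$ and $\mathbb P^+$, with intensities at most $\frac12N(\rho_-+\varepsilon_0)$ and at least $\frac12N(\rho_+-\varepsilon_0)$ respectively. Under $\mathbb P^+$, the segments that belong to infinite networks have intensity at least $\alpha\rho_0N/5$.*

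For small $\gamma$ and $\varepsilon_0\le\gamma^2$, the infinite networks of $\mathbb P^+$ are therefore denser than the whole pattern under $\mathbb P^-$ by a factor of at least an absolute constant times $\gamma^{-2}$.

**Proof:** By local stability, forbidding midpoints in a corridor changes $\log Z$ by at most $\beta(\gamma_1\gamma_2)^{-12}$ times its area. Windows separated by corridors of unit width do not interact. Cutting open the torus, and cutting a large window into small ones, shows that $P$ exists and is the same in both cases. It is convex in $\log\beta$, and the convergence is locally uniform.

The $\beta_L$ lie in a compact subset of $(0,\infty)$. For $t>0$,

$$
Z(\beta_L\mathrm e^{t})/Z(\beta_L)=\mathbb E\,\mathrm e^{tn}\ge\tfrac13\exp\{tNL^2(\rho_+-\varepsilon_0)/2\}.
$$

For $t<0$ the same holds with $\rho_-+\varepsilon_0$ in place of $\rho_+-\varepsilon_0$. So every limit point of $\beta_L$ satisfies the inequalities in (i). By convexity at most one point does.

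For (ii), local stability bounds the densities of $\nu_\pm$ on any bounded window by $C'^{\,n+1}$ with respect to a Poisson process, where $C'$ does not depend on $L$. Along a subsequence, the expectations of all local functions of polynomial growth therefore converge. The limits $\mathbb P^\pm$ are stationary and have the stated intensities.

Let $n_0$ be an integer in the middle of the intermediate range. In the GNZ equation on the torus, multiply a bounded local test function by $1\{n\le n_0\}$, or by $1\{n>n_0\}$. This gives the GNZ equation for $\nu_-$ or $\nu_+$, up to terms supported on intermediate patterns. These terms vanish in the limit by theorem 1. The conditional intensity is bounded, local and linear in $\beta$, so $\mathbb P^\pm$ are Gibbs measures at $\beta_c$.

Finally, membership of a network with at least $j$ segments is a local property. By theorem 2, the segments that have it have intensity at least $\alpha\rho_0N/5$ under $\mathbb P^+$. Let $j\to\infty$. □

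## 5. SAMPLING AND MAXIMUM LIKELIHOOD ESTIMATION

The samplers of [13] are geometrically ergodic in every fixed window. Theorem 1 shows that their speed can deteriorate badly as the window grows, as is known for the Potts model [2, 4].

**Corollary 1.** *Under the assumptions of theorem 1, consider a Markov chain on the torus whose invariant law is the Candy model at $\beta_L$, and whose steps change $n$ by at most $(\Delta-2\varepsilon_0)NL^2/2$. Started from $\nu_-$ or $\nu_+$, it stays at total variation distance at least $1/4$ from equilibrium for the first $\exp(c_{\varepsilon_0}NL)/36$ steps.*

**Proof:** The initial law, and hence the law at every later time, is at most three times the invariant law. To change sides the chain must visit an intermediate pattern. Within $t$ steps this has probability at most $3t\exp(-c_{\varepsilon_0}NL)$, while the other side has equilibrium probability at least $1/3$. □

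This covers all birth, death and change moves of [13], with any mixture weights. It also covers splitting, merging and the simultaneous update of $o(L^2)$ segments. Theorem 1 holds for every $\beta$, so the same proof applies to simulated tempering in $\beta$ whenever the invariant mixture gives probability at least $1/3$ to each side.

**Corollary 2.** *Under the assumptions of theorem 3, let $\gamma_1,\dots,\gamma_4$ be known. Suppose that patterns are observed on growing tori, with $\rho$ in a fixed compact subset of $(\rho_-+\varepsilon_0,\rho_+-\varepsilon_0)$. Then the maximum likelihood estimate of $\beta$ tends to $\beta_c$, and the fitted model gives probability at most $\exp(-c_{\varepsilon_0}NL)$ to this whole interval.*

**Proof:** The likelihood equation sets $\mathbb E_\beta\rho$ equal to the observed density, and $\mathbb E_\beta\rho$ increases with $\beta$. By theorem 3(i) and convexity, its limit points are at most $\rho_-+\varepsilon_0$ for $\beta<\beta_c$, and at least $\rho_+-\varepsilon_0$ for $\beta>\beta_c$. This gives the first claim. The second is theorem 1. □

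## 6. CONCLUSION

With a small connection radius, a strong penalty on loose ends and weak pair penalties, the Candy model does produce networks on a large scale. As the activity increases, the pattern jumps from a dilute state to a dense one that contains a giant network. On a large torus no activity makes the densities in between typical, and the same gap obstructs both sampling and fitting.

Three questions remain open. The simulations in [13] use pair penalties of order one, which lie outside our regime. We have bounded the intensity of the dilute state, but have not proved that all its networks are finite. Finally, the jump in intensity holds for ordinary square windows too, but the probability bound of theorem 1 and the slow mixing are proved only for periodic boundary conditions.
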